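# SOME PERTURBATION THEORY FOR NONSMOOTH FUNCTIONS OF SAMPLE COVARIANCE OPERATORS

Claude

*Autonomous unpublished manuscript*

For sub-Gaussian data, all Lipschitz functions of the sample covariance operator are shown to satisfy, simultaneously, the same dimension-free error bound in operator norm as that operator itself. For Gaussian data the scalar estimate of the Taylor remainder also carries over, in the mean, but for general sub-Gaussian data it does not. The method further yields a necessary and sufficient condition, on a continuous function differentiable away from zero, for the delta-method to hold in operator norm under every sub-Gaussian distribution.

*AMS subject classifications:* Primary 62R10, 47A55; secondary 60B20, 62H12

*Keywords and phrases:* Covariance operator, Operator Lipschitz function, Random perturbation, Delta-method, Square root

## 1. Introduction

Let $\Sigma$ be a covariance operator on a Hilbert space, $\widehat\Sigma$ its estimator from $n$ observations, and $\widehat\Pi=\widehat\Sigma-\Sigma$. Ruymgaart *et al.* (2011) base their treatment of functional regression and classification on the expansion

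$$\varphi(\widehat\Sigma)=\varphi(\Sigma)+\dot\varphi_\Sigma\widehat\Pi+R_n(\varphi),\tag{1.1}$$

for analytic $\varphi$. Their Theorem 3.1 bounds the increment and the remainder for an *arbitrary* small perturbation. In that generality the scalar smoothness conditions are insufficient, since even $|x|$ fails to be Lipschitz as a function of operators (Kato (1973)). But the only perturbation that their applications require is $\widehat\Pi$. In this paper we ask how smooth $\varphi$ must be for this particular perturbation.

The first answer (Section 4) is that the scalar conditions suffice for Gaussian data. Let

$$\epsilon_n=\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n,\tag{1.2}$$

which is the exact order of $\mathbb E\|\widehat\Pi\|$ in the Gaussian case. For all sub-Gaussian data we prove that

$$\mathbb E\sup_\varphi\|\varphi(\widehat\Sigma)-\varphi(\Sigma)\|\le C\epsilon_n,\tag{1.3}$$

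where the supremum is over all functions with Lipschitz constant 1. Thus $\varphi$ may be chosen after seeing the data. For Gaussian data, and a fixed $\varphi$ whose derivative has modulus of continuity $\omega$, we obtain

$$\mathbb E\|R_n(\varphi)\|\le C\epsilon_n\,\omega(\epsilon_n).\tag{1.4}$$

Unlike (1.3), this inequality already fails for mixtures of two Gaussian distributions.

The second answer (Section 5) concerns the behavior of $\varphi$ at zero, where the spectrum accumulates. For sub-Gaussian data, Lipschitz functions of $\widehat\Sigma^{1/2}$ have simultaneous error of order at most $\sqrt{\operatorname{tr}\Sigma/n}$. Now let $\varphi$ be continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, and let the dimension be infinite. We show that $\sqrt n(\varphi(\widehat\Sigma)-\varphi(\Sigma))$ has a Gaussian limit in operator norm under every sub-Gaussian distribution if and only if

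$$\varphi'(x)=\mathcal O(x^{-1/2}),\quad\text{as }x\downarrow0.\tag{1.5}$$

Both answers rest on an inequality for random perturbations with small blocks (Section 3), which also covers Wigner matrices.

We end with some remarks on earlier work. The analytic theory is due to Cupidon *et al.* (2007) and Gilliam *et al.* (2009). Koltchinskii (2021) replaces analyticity by membership of the Besov spaces $B^s_{\infty,1}$. The conditions for bounds of order $\epsilon_n$ and $\epsilon_n^2$ are then $s=1$ and $s=2$, which are strictly stronger than boundedness of $\varphi'$ and $\varphi''$. Recent work on smooth functionals, such as Chang & Kuchibhotla (2026), takes Fréchet smoothness as a hypothesis. For merely Lipschitz $\varphi$ the deterministic bound of Aleksandrov & Peller (2010) loses a factor $\log(e+\|\Sigma\|/\|\widehat\Pi\|)$. Potapov & Sukochev (2011) give Lipschitz bounds in Schatten norms, with constants that diverge as the operator norm is approached. See Aleksandrov & Peller (2016) for a survey.

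Several of our tools are known. The smoothing in Section 3.1 follows Aleksandrov & Peller (2010, 2016). Dyadic splitting of a triangular matrix is classical (Kwapień & Pełczyński (1970)), and partitions adapted to a measure were applied to divided differences by Nazarov & Peller (2009). Section 4.2 employs the variational method of Catoni & Giulini (2017) and Zhivotovskiy (2024).

## 2. Preliminaries and description of the model

### 2.1. Preliminaries

Let $\mathbb H$ be a real separable Hilbert space, whose dimension may be finite until Section 5.2. Let $\mathcal L$ be the space of bounded operators on $\mathbb H$. The norms of both spaces are written $\|\cdot\|$. For a random number or operator $T$ we put $|T|_q=(\mathbb E\|T\|^q)^{1/q}$.

The class of real functions on $\mathbb R$ with Lipschitz constant at most 1 is denoted by $\mathrm{Lip}$. All suprema over functions below can be taken over countable subclasses, and are therefore measurable.

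Divided differences are written $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$. Those of second order are written $\varphi[x,y,z]$.

Suppose that $A=\sum_ja_j\,p_j\otimes p_j$ for an orthonormal basis $p_1,p_2,\dots$. An operator $L$ has entries $L_{jk}=\langle p_j,Lp_k\rangle$ and blocks $L_{I,J}=(L_{jk})_{j\in I,k\in J}$. We define $\dot\varphi_AL$ by

$$(\dot\varphi_AL)_{jk}=\varphi[a_j,a_k]\,L_{jk}.\tag{2.1}$$

For self-adjoint $L$ this is the derivative of $\varphi(A+tL)$ at $t=0$, if $\varphi$ is analytic or if $\varphi\in C^1$ and the dimension is finite. For $\varphi\in C^1$ it is a Hilbert-Schmidt operator whenever $L$ is.

We shall need one deeper deterministic result (Aleksandrov & Peller (2010)). If $|g(x)-g(y)|\le|x-y|^{1/2}$ on $\mathbb R$, then for bounded self-adjoint $A,B$, with an absolute constant,

$$\|g(A)-g(B)\|\le C\|A-B\|^{1/2}.\tag{2.2}$$

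### 2.2. The sampling model

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X$, where $X$ has mean $\mu$ and a covariance operator $\Sigma$ of finite trace. Put

$$\widehat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X).$$

Both $\Sigma$ and $\widehat\Sigma$ vanish on the null space of $\Sigma$, so we take $\Sigma$ to be one-to-one. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$, with eigenvectors $p_j$.

**Assumption 2.1.** The variable $X$ is sub-Gaussian: for some $\kappa<\infty$,

$$\mathbb E\exp\langle a,X-\mu\rangle\le\exp\big(\tfrac12\kappa^2\langle a,\Sigma a\rangle\big)\quad\forall a\in\mathbb H.$$

Gaussian variables have $\kappa=1$. Generic constants $0<c,C<\infty$ depend on $\kappa$ only.

Suppose first that the data are centered at $\mu$ instead of $\bar X$. Koltchinskii & Lounici (2017) show that, for $t\ge1$, the error of the sample covariance operator then exceeds $Ct\epsilon_n$ with probability at most $e^{-t}$. They also show that its mean is at least $c\epsilon_n$ in the Gaussian case.

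Centering at $\bar X$ changes the error by at most $\|\bar X-\mu\|^2$. By Minkowski's inequality the $q$-norm of this term is at most $Cq\operatorname{tr}\Sigma/n$. Since $MX$ inherits Assumption 2.1 for any $M\in\mathcal L$, we have

$$|M\widehat\Pi M^*|_q\le Cq\Big(\sqrt{\|S\|\operatorname{tr}S/n}+\operatorname{tr}S/n\Big),\qquad S=M\Sigma M^*,\quad q\ge1.\tag{2.3}$$

For Gaussian $X$, the operator $n\widehat\Sigma$ is distributed as a sum of $n-1$ terms centered at $\mu$, so that

$$\mathbb E\|\widehat\Pi\|\ge\tfrac12\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|\ge c\epsilon_n.\tag{2.4}$$

Finally, whenever $\mathbb E\|X\|^4<\infty$,

$$\sqrt n\,\widehat\Pi\xrightarrow{d}\mathcal G\tag{2.5}$$

in Hilbert-Schmidt norm. Here $\mathcal G$ is centered Gaussian, with the covariance of $(X-\mu)\otimes(X-\mu)$ (Dauxois *et al.* (1982)).

## 3. Some operator theory for random perturbations

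In this section $A=\sum_ja_j\,p_j\otimes p_j$ is bounded and nonrandom, with $a_1\ge a_2\ge\cdots$, and $L$ is bounded and self-adjoint.

### 3.1. Reduction to the linear term

Let $g$ be bounded on $\mathbb R$, with Fourier transform supported in $[-\nu,\nu]$. Bernstein's inequality gives $|g^{(k)}|\le\nu^k\|g\|_\infty$. The power series of $g$ then shows that $z\mapsto g(A+zL)$ is entire, of exponential type at most $\nu\|L\|$. For real $z$ its norm is at most $\|g\|_\infty$. A second use of Bernstein's inequality yields

$$\|g(A+L)-g(A)-\dot g_AL\|\le\tfrac12\nu^2\|g\|_\infty\|L\|^2.\tag{3.1}$$

Fix a probability density $K$ in the Schwartz class, with Fourier transform supported in $[-1,1]$. For $\psi\in\mathrm{Lip}$ put $\psi_t(x)=\int\psi(x-ty)K(y)\,dy$. Then $\psi_t\in\mathrm{Lip}$ and $\|\psi_t-\psi\|_\infty\le Ct$.

Apply (3.1) to $\psi_{2^it}-\psi_{2^{i+1}t}$, with $\nu=1/(2^it)$, and sum over $i\ge0$. The Taylor remainder of $\psi_s$ vanishes as $s\to\infty$, because $|\psi_s^{(k)}|\le s^{1-k}$ for $k\ge1$. Hence the remainder of $\psi_t$ has norm at most $C\|L\|^2/t$. The choice $t=\|L\|$ gives

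$$\sup_{\psi\in\mathrm{Lip}}\|\psi(A+L)-\psi(A)\|\le C\|L\|+\Lambda(L),\tag{3.2}$$

where

$$\Lambda(L)=\sup\{\|\dot g_AL\|:g\in C^1,\ |g'|\le1\}.$$

Taking $g(x)=x$ shows that $\|L\|\le\Lambda(L)$. It therefore remains to bound $\Lambda(L)$.

### 3.2. The linear term for perturbations with small blocks

Now let $L$ be random. Write $I<J$ if $\max I<\min J$.

**Assumption 3.1.** There are $q\ge4$, $\beta>0$, and nonrandom weights $w_j>0$ with $\sum_jw_j\le1$, such that

$$|L_{jj}|_q\le\beta w_j^{1/2},\qquad|L_{I,J}|_q\le\beta\,w(I\cup J)^{1/2},$$

for all $j$ and all finite sets $I<J$. Here $w(I)=\sum_{j\in I}w_j$.

Consider a nonrandom family of such blocks, whose index sets $I\cup J$ are disjoint and have weight at most $v$. Bounding a maximum by a sum of $q$-th powers, we find

$$\big|\max\|L_{I,J}\|\big|_q\le\beta\Big(\sum w(I\cup J)^{q/2}\Big)^{1/q}\le\beta\min(v,1)^{1/2-1/q}\le\beta v^{1/4}.\tag{3.3}$$

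We shall bound $\Lambda(L)$ by such maxima, over families that do not depend on $g$. By monotone convergence we may assume that there are finitely many indices. Since $\Lambda(L)$ is then lower semicontinuous in the $a_j$, Fatou's lemma allows us to assume that the $a_j$ are distinct.

The following splitting will be used twice. Take a set of indices of weight at most $v$, with any linear order $\prec$. In that order, place consecutive segments of lengths $w_j$ in $[0,v]$, and mark their midpoints. For each pair $j\prec k$, exactly one dyadic subinterval of $[0,v)$ has the mark of $j$ in its left half and the mark of $k$ in its right half. This partitions $\{(j,k):j\prec k\}$ into rectangles.

We say that a rectangle has generation $l\ge0$ if its interval has length $2^{-l}v$. Rectangles of the same generation have disjoint index sets. A nonempty rectangle involves at least two consecutive segments, and the distance between its extreme marks is at least half its weight. Hence

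$$\text{every rectangle of generation }l\text{ has weight at most }2^{1-l}v.\tag{3.4}$$

First use the natural order, with $v=1$. Let $I\times J$ be a rectangle of generation $i$. Choose $b$ such that $a_j>b>a_k$ for $j\in I$ and $k\in J$, and put $s_j=a_j-b$, $t_k=b-a_k$. Then

$$g[a_j,a_k]=g[a_j,b]\,\frac{s_j}{s_j+t_k}+\Big(1-\frac{s_j}{s_j+t_k}\Big)g[b,a_k],\tag{3.5}$$

$$\frac{s_j}{s_j+t_k}=\int_0^\infty1\{t_k<us_j\}\,\frac{du}{(1+u)^2}.\tag{3.6}$$

In (3.5) the function $g$ enters only through row and column factors of modulus at most 1. Let $L^u_{I,J}$ be the block $L_{I,J}$ with all entries outside $\{t_k<us_j\}$ replaced by zero. It follows that

$$\|(\dot g_AL)_{I,J}\|\le\|L_{I,J}\|+2\int_0^\infty\|L^u_{I,J}\|\,\frac{du}{(1+u)^2}.\tag{3.7}$$

Next fix $u$, and order $I\cup J$ according to the numbers $us_j$, $j\in I$, and $t_k$, $k\in J$. There are no ties, except for finitely many $u$. The entries retained in $L^u_{I,J}$ are those with $k\prec j$. A second splitting, with $v=2^{1-i}$, partitions them into rectangles $I'\times J'\subset I\times J$. Those of generation $l$ have weight at most $2^{2-i-l}$. For fixed $i,l,u$ their index sets are disjoint, also when they come from different rectangles $I\times J$.

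Let $M_i$ be the largest $\|L_{I,J}\|$ in generation $i$, and $M_{i,l}(u)$ the largest $\|L_{I',J'}\|$ in generations $(i,l)$. A sum of blocks with disjoint rows and columns has the norm of its largest block. Counting the diagonal and the two triangles, we deduce from (3.7) that

$$\Lambda(L)\le\max_j|L_{jj}|+2\sum_{i\ge0}M_i+4\sum_{i,l\ge0}\int_0^\infty M_{i,l}(u)\,\frac{du}{(1+u)^2}.\tag{3.8}$$

The first term has $q$-norm at most $\beta$, by the argument for (3.3). By (3.3) and (3.4),

$$|M_i|_q\le\beta2^{(1-i)/4},\qquad|M_{i,l}(u)|_q\le\beta2^{(2-i-l)/4}.$$

These bounds are summable. Minkowski's inequality and (3.2) now give the basic result.

**Theorem 3.1.** Under Assumption 3.1 we have, with an absolute constant,

$$|\Lambda(L)|_q\le C\beta,\qquad\Big|\sup_{\psi\in\mathrm{Lip}}\|\psi(A+L)-\psi(A)\|\Big|_q\le C\beta.\tag{3.9}$$

**Example 3.1.** Let $A$ be any nonrandom symmetric $N\times N$ matrix. Let $W$ be symmetric, with independent, centered, uniformly sub-Gaussian entries on and above the diagonal. The variables $\langle x,Wy\rangle$ are uniformly sub-Gaussian for unit vectors $x,y$. The usual net argument therefore gives $|W_{I,J}|_4\le C(\#I+\#J)^{1/2}$ in the eigenbasis of $A$. With $w_j=1/N$ we obtain

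$$\mathbb E\sup_{\psi\in\mathrm{Lip}}\|\psi(A+tN^{-1/2}W)-\psi(A)\|\le Ct,\qquad t>0.$$

## 4. Inequalities for the sample covariance operator

### 4.1. The increment

Take $A=\Sigma$, $L=\widehat\Pi$, and $w_j=\lambda_j/\operatorname{tr}\Sigma$. Apply (2.3) with $M$ the projection onto the coordinates in a finite set of weight $v\le1$. The right side is at most $Cq\epsilon_nv^{1/2}$. Thus Assumption 3.1 holds with $\beta=Cq\epsilon_n$. Writing

$$S_n=\sup_{\varphi\in\mathrm{Lip}}\|\varphi(\widehat\Sigma)-\varphi(\Sigma)\|,$$

we infer the following from Theorem 3.1 and (2.4).

**Theorem 4.1.** Under Assumption 2.1 we have, for all $n\ge2$ and $q\ge4$,

$$|S_n|_q+|\Lambda(\widehat\Pi)|_q\le Cq\epsilon_n.\tag{4.1}$$

For Gaussian $X$, in particular, $\mathbb E\|\widehat\Pi\|\le\mathbb ES_n\le C\,\mathbb E\|\widehat\Pi\|$ with an absolute constant.

### 4.2. The remainder for Gaussian data

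We begin with a bound for finite Gaussian matrices. Let $\Xi$ have columns $b_k^{1/2}D_kB^{1/2}z_k$. Here $b_k\ge0$, $B\ge0$ and the matrices $D_k$ are nonrandom, $\|D_k\|\le1$, and the $z_k$ are independent standard Gaussian vectors. We claim that

$$\mathbb E\|\Xi\|\le2\Big(\max_kb_k\cdot\operatorname{tr}B+\|B\|\sum_kb_k\Big)^{1/2}.\tag{4.2}$$

To see this, normalize so that $\max_kb_k=\|B\|=1$, and put $r=\operatorname{tr}B$, $r'=\sum_kb_k$. Let $\gamma=N(0,I/r)\times N(0,I/r')$, and let $\gamma_{x,y}$ be its translate by a pair of unit vectors. The relative entropy of $\gamma_{x,y}$ with respect to $\gamma$ is $(r+r')/2$. The variance $V(u,v)$ of $\langle u,\Xi v\rangle$ satisfies

$$\int V\,d\gamma_{x,y}=\sum_kb_k\Big(y_k^2+\frac1{r'}\Big)\Big(\|B^{1/2}D_k^*x\|^2+\frac{\operatorname{tr}D_kBD_k^*}{r}\Big)\le4.$$

The entropy inequality thus gives, for $t>0$ and all unit vectors $x,y$,

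$$t\langle x,\Xi y\rangle-2t^2\le\frac{r+r'}2+\log\int e^{t\langle u,\Xi v\rangle-t^2V(u,v)/2}\,d\gamma(u,v).$$

The last integral has expectation 1. By Jensen's inequality, $\mathbb E\|\Xi\|\le2t+(r+r')/(2t)$. Minimizing over $t$ proves (4.2).

Next, for $\varphi\in C^1$, introduce

$$g_y(x)=\varphi[x,y],\qquad\Delta(y)=g_y(\widehat\Sigma)-g_y(\Sigma).$$

Because $(\widehat\Sigma-\lambda_kI)p_k=\widehat\Pi p_k$, we have $(\varphi(\widehat\Sigma)-\varphi(\Sigma))p_k=g_{\lambda_k}(\widehat\Sigma)\widehat\Pi p_k$. By (2.1), $(\dot\varphi_\Sigma\widehat\Pi)p_k=g_{\lambda_k}(\Sigma)\widehat\Pi p_k$. Hence

$$R_n(\varphi)p_k=\Delta(\lambda_k)\widehat\Pi p_k.\tag{4.3}$$

Let $X$ now be Gaussian, and suppose first that the dimension is finite and that $\varphi$ is smooth with $|\varphi''|\le1$. Then $2g_y\in\mathrm{Lip}$, so that

$$\sup_y\|\Delta(y)\|\le\tfrac12S_n.\tag{4.4}$$

The law of $X-\mu$ is invariant under sign changes of its coordinates. Therefore $\mathbb ER_n(\varphi)$ is diagonal, and (4.3), (4.4) and (4.1) yield

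$$\|\mathbb ER_n(\varphi)\|\le\tfrac12\mathbb E\,S_n\|\widehat\Pi\|\le C\epsilon_n^2.\tag{4.5}$$

For the fluctuations we use the Maurey-Pisier inequality (Pisier (1986, Theorem 2.2)). If $F$ is a smooth map into a normed space, and $G,G'$ are independent standard Gaussian vectors, then

$$\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\,\mathbb E\|F'(G)G'\|.$$

Write $\widehat\Sigma=n^{-1}\Sigma^{1/2}GG^*\Sigma^{1/2}$, where $G$ is a standard Gaussian matrix with $n-1$ columns, and let $F(G)=R_n(\varphi)$. Then

$$F'(G)G'=(\dot\varphi_{\widehat\Sigma}-\dot\varphi_\Sigma)(H+H^*),\qquad H=n^{-1}\Sigma^{1/2}GG'^*\Sigma^{1/2}.$$

Given $G$, the matrix $H$ is distributed as $n^{-1/2}\widehat\Sigma^{1/2}Z\Sigma^{1/2}$, with $Z$ standard Gaussian. The contribution of $H^*$ is the adjoint of that of $H$.

Let $\widehat\lambda_j$ and $\widehat P_j$ be the eigenvalues and rank one eigenprojections of $\widehat\Sigma$, and let $P_k=p_k\otimes p_k$. Adding and subtracting $\sum_{j,k}\varphi[\widehat\lambda_j,\lambda_k]\widehat P_jHP_k$, we obtain

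$$(\dot\varphi_{\widehat\Sigma}-\dot\varphi_\Sigma)H=\sum_j\widehat P_jH\Delta(\widehat\lambda_j)+\sum_k\Delta(\lambda_k)HP_k.\tag{4.6}$$

The functions $g_{\widehat\lambda_j}$ depend on the data, so the supremum in Theorem 4.1 is needed here.

Given $G$, the second sum in (4.6) has independent columns $(\lambda_k/n)^{1/2}\Delta(\lambda_k)\widehat\Sigma^{1/2}Zp_k$. The adjoint of the first sum has the same form, with the roles of $\Sigma$ and $\widehat\Sigma$ exchanged. By (4.2) and (4.4), each sum has conditional expected norm at most

$$S_n\,n^{-1/2}\big(\|\Sigma\|\operatorname{tr}\widehat\Sigma+\|\widehat\Sigma\|\operatorname{tr}\Sigma\big)^{1/2}.$$

We have $\mathbb E\operatorname{tr}\widehat\Sigma\le\operatorname{tr}\Sigma$ and $\mathbb E\|\widehat\Sigma\|\le C(\|\Sigma\|+\operatorname{tr}\Sigma/n)$. By the Cauchy-Schwarz inequality and (4.1), the last display has expectation at most $C\epsilon_n^2$. Together with (4.5) this gives, for smooth $\varphi$,

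$$\mathbb E\|R_n(\varphi)\|\le C\|\varphi''\|_\infty\,\epsilon_n^2.\tag{4.7}$$

In infinite dimension, project $X$ onto its first $N$ coordinates. This does not increase $\epsilon_n$, and the remainders converge in norm as $N\to\infty$. Fatou's lemma extends (4.7).

Finally let $\varphi\in C^1[0,\infty)$, and put

$$\omega(t)=\sup_{|x-y|\le t}|\varphi'(x)-\varphi'(y)|.$$

Extend $\varphi'$ to the negative axis by the constant $\varphi'(0)$. Convolution with a smooth density supported in $[-\epsilon_n,\epsilon_n]$ gives $\varphi=\varphi_1+\varphi_2$, with $|\varphi_1''|\le C\omega(\epsilon_n)/\epsilon_n$ and $|\varphi_2'|\le\omega(\epsilon_n)$. Inequality (4.7) applies to $\varphi_1$, while

$$\|R_n(\varphi_2)\|\le\omega(\epsilon_n)\big(S_n+\Lambda(\widehat\Pi)\big).$$

In view of (4.1) we have proved the next theorem.

**Theorem 4.2.** If $X$ is Gaussian and $\varphi\in C^1[0,\infty)$, then for all $n\ge2$, with an absolute constant,

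$$\mathbb E\|\varphi(\widehat\Sigma)-\varphi(\Sigma)-\dot\varphi_\Sigma\widehat\Pi\|\le C\epsilon_n\,\omega(\epsilon_n).\tag{4.8}$$

**Remark 4.1.** The distribution may vary with $n$. If $\|\Sigma\|$ stays bounded and $\operatorname{tr}\Sigma=o(n)$, the mean remainder is $o(\epsilon_n)$ for every $\varphi$ with a uniformly continuous derivative.

### 4.3. Failure of the remainder bound for Gaussian mixtures

Take $\varphi(x)=(x-1)|x-1|$, so that $\omega(t)=2t$, and put $g(x)=\varphi[x,1]=|x-1|$.

For $0<\theta\le\frac12$, let $A$ be the $2k\times2k$ diagonal matrix with entries $1+\theta^{2i}$, $i\le k$, followed by $1-\theta^{2j+1}$, $j\le k$. Let $B$ be symmetric, with zero diagonal $k\times k$ blocks and upper right block

$$\Big(\frac1{4\pi(j-i+\frac12)}\Big)_{i,j\le k}.$$

Hilbert's inequality gives $\|B\|\le\frac14$. As $\theta\downarrow0$, the divided difference $g[1+\theta^{2i},1-\theta^{2j+1}]$ tends to the sign of $j-i+\frac12$. Testing on constant vectors shows that, for small $\theta$,

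$$\|\dot g_AB\|\ge c\log k.\tag{4.9}$$

Let $\zeta$ be a symmetric random sign. Given $\zeta$, let $X$ be centered Gaussian in $\mathbb R^N\oplus\mathbb R^{2k}$, with covariance

$$(1+\tfrac12\zeta)I_N\oplus(A+\zeta B).$$

Then $\Sigma=I_N\oplus A$. Both conditional covariances are at most $\frac32\Sigma$, so Assumption 2.1 holds with $\kappa^2=\frac32$.

Let $p_i,p_j$ be coordinate vectors of $\mathbb R^{2k}$, with eigenvalues $a_i,a_j$. Applying the argument for (4.3) once more, we get

$$\langle p_i,R_n(\varphi)p_j\rangle=\big\langle\widehat\Pi p_i,\ \varphi[a_i,\widehat\Sigma,a_j]\,\widehat\Pi p_j\big\rangle.$$

The function $\varphi[a_i,\cdot,a_j]$ is bounded and continuous, because $a_i,a_j\ne1$. Also $n\|\widehat\Pi\|^2$ is uniformly integrable, by (2.3). With $\xi_l=\langle X,p_l\rangle$, relation (2.5) thus entails

$$n\,\mathbb E\langle p_i,R_n(\varphi)p_j\rangle\to\sum_l\varphi[a_i,\lambda_l,a_j]\operatorname{Cov}(\xi_l\xi_i,\xi_l\xi_j).$$

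Each coordinate $l$ of $\mathbb R^N$ contributes $g[a_i,a_j](A+\frac12B)_{ij}$. The other terms do not depend on $N$. Moreover $n\epsilon_n^2\to\|\Sigma\|\operatorname{tr}\Sigma\le\frac32(N+3k)$. Consequently

$$\liminf_{N\to\infty}\liminf_{n\to\infty}\frac{\|\mathbb ER_n(\varphi)\|}{\epsilon_n^2}\ge\frac23\|\dot g_A(A+\tfrac12B)\|\ge\frac13\|\dot g_AB\|-1.$$

By (4.9) the right side can be made arbitrarily large, which establishes the following.

**Theorem 4.3.** For $\varphi(x)=(x-1)|x-1|$, there is no constant $C$ such that (4.8) holds in all dimensions, for all $n$, and for all distributions satisfying Assumption 2.1 with $\kappa^2=\frac32$.

## 5. Exact scope of the delta-method

### 5.1. Lipschitz functions of the square root

Let Assumption 2.1 hold. For $0<h\le\infty$, let $\mathcal F_h$ consist of the functions on $[0,\infty)$ that are constant on $[h,\infty)$ and satisfy

$$|\varphi(x)-\varphi(y)|\le|\sqrt x-\sqrt y|.$$

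Put $T_h=\sum_j\min(\lambda_j,h)$. We shall bound the error over $\mathcal F_h$ in terms of $T_h$. By monotone convergence it suffices to consider $h<\infty$.

First we compress the spectrum by means of $\chi(x)=hx/(h+x)$. Introduce

$$\lambda_j'=\chi(\lambda_j),\qquad\tau=\frac1n\sum_j\lambda_j'\le\frac{T_h}n,\qquad Q=(hI+\Sigma)^{-1},$$

$$\Pi'=h^2Q\widehat\Pi Q,\qquad V=Q^{1/2}\widehat\Pi Q^{1/2}.$$

The resolvent identity gives

$$\chi(\widehat\Sigma)=\chi(\Sigma)+\Pi'-F,\qquad F=h^2Q^{1/2}V^2(I+V)^{-1}Q^{1/2}.\tag{5.1}$$

If $\|V\|\le\frac12$, then $\|F\|\le2h\|V\|^2$. In any case $\|F\|\le h+h\|V\|$, since $0\le\chi\le h$. Hence

$$\|F\|\le6h\min(\|V\|,\|V\|^2).$$

By (2.3), $|V|_q\le Cq(\sqrt{\tau/h}+\tau/h)$. Using the quadratic bound for $\|F\|$ when $\tau\le h$, and the linear one otherwise, we find

$$\big|\,\|F\|^{1/2}\big|_q\le Cq\sqrt\tau.\tag{5.2}$$

Next let $A=(\chi(\Sigma)+\tau I)^{1/2}$, with eigenvalues $a_j=(\lambda_j'+\tau)^{1/2}$. The operator

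$$L=\int_0^\infty e^{-tA}\Pi'e^{-tA}\,dt$$

solves $AL+LA=\Pi'$. By (5.1),

$$(A+L)^2=\chi(\widehat\Sigma)+\tau I+F+L^2.\tag{5.3}$$

Every $\varphi\in\mathcal F_h$ can be written as $\varphi(x)=\psi(\sqrt{\chi(x)})$, with $\psi$ even and $\psi/3\in\mathrm{Lip}$. Indeed, on $[0,h]$ the derivative of $\sqrt{\chi(x)}$ with respect to $\sqrt x$ is at least $2^{-3/2}$, and beyond $h$ the function $\varphi$ is constant.

Since $A$ and $\Sigma$ commute, $\|\psi(A)-\varphi(\Sigma)\|\le3\sqrt\tau$. Since $\psi$ is even, $\psi(A+L)$ is the function $\psi(\sqrt{|y|})$ evaluated at $(A+L)^2$. Applying (2.2) to this function and using (5.3), we obtain

$$\|\varphi(\widehat\Sigma)-\varphi(\Sigma)\|\le\|\psi(A+L)-\psi(A)\|+C\big(\sqrt\tau+\|F\|^{1/2}+\|L\|\big).\tag{5.4}$$

It remains to verify Assumption 3.1 for $L$, with $w_j=\lambda_j'/(n\tau)$ and $\beta=Cq\sqrt\tau$. Note that $\Pi'$ is the sampling error for $hQX$, whose covariance operator is diagonal with entries at most $\lambda_j'$. For $L_{jj}=\Pi'_{jj}/(2a_j)$, inequality (2.3) thus gives

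$$|L_{jj}|_q\le Cq\sqrt{\lambda_j'/n}.$$

Now take finite sets $I<J$. Let $A_I,A_J$ be the corresponding diagonal blocks of $A$, and let $a=\max_{k\in J}a_k$. We have

$$(A_I+\tfrac a2)L_{I,J}+L_{I,J}(A_J-\tfrac a2)=\Pi'_{I,J}.$$

Here $\|A_J-\frac a2\|\le\frac a2$ and $\|(A_I+\frac a2)^{-1}\|\le\frac2{3a}$, so that

$$\|L_{I,J}\|\le\tfrac32\|A_I^{-1}\Pi'_{I,J}\|.\tag{5.5}$$

Put

$$\rho=\sum_{j\in I\cup J}\lambda_j',\qquad b^2=\max\Big(\max_{k\in J}\lambda_k',\ \rho/n\Big).$$

Observe that $b\le a_j$ for $j\in I$. Let $M$ be diagonal, with entries $1/a_j$ on $I$, $1/b$ on $J$, and zero elsewhere. The covariance operator of $MhQX$ has norm at most 1 and trace at most $\rho/b^2\le n$. Since $A_I^{-1}\Pi'_{I,J}$ is a block of $bM\Pi'M$, it follows from (2.3) and (5.5) that

$$|L_{I,J}|_q\le Cq\,b\sqrt{\rho/(b^2n)}=Cq\sqrt{\rho/n}.$$

This verifies Assumption 3.1. Theorem 3.1 now bounds both terms in (5.4) that involve $L$, and (5.2) bounds the term with $F$.

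For a lower bound, put $d=\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|$. Then $\|\widehat\Pi\|\le2\|\Sigma\|^{1/2}d+d^2$. In the Gaussian case, (2.4) and (1.2) force $|d|_2\ge c\sqrt{\operatorname{tr}\Sigma/n}$. These findings are collected below.

**Theorem 5.1.** Under Assumption 2.1 we have, for $n\ge2$, $q\ge4$ and $0<h\le\infty$,

$$\Big|\sup_{\varphi\in\mathcal F_h}\|\varphi(\widehat\Sigma)-\varphi(\Sigma)\|\Big|_q\le Cq\sqrt{T_h/n}.\tag{5.6}$$

For Gaussian $X$ and $h=\infty$ this order is attained for every $\Sigma$ and $n$, since

$$c\,\frac{\operatorname{tr}\Sigma}n\le\mathbb E\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|^2\le C\,\frac{\operatorname{tr}\Sigma}n.$$

**Example 5.1.** The regularized inverses $1/(\delta+x)$ and $1/\max(\delta,x)$ belong to $2\delta^{-3/2}\mathcal F_\infty$. Under Assumption 2.1 their errors are therefore $\mathcal O_p(\delta^{-3/2}n^{-1/2})$, even when $\delta$ depends on the data. The nonsmooth filter $\min(x/\delta,1)$ belongs to $2\delta^{-1/2}\mathcal F_\delta$. For nonrandom $\delta$ its mean error is at most $C\{\operatorname{tr}\Sigma(\delta I+\Sigma)^{-1}/n\}^{1/2}$.

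### 5.2. The asymptotic distribution

Let $\mathbb H$ be infinite dimensional, and let the distribution of $X$ be fixed. Suppose that $\varphi$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. For $h>0$ not an eigenvalue of $\Sigma$, put

$$\varphi_h(x)=\varphi(\min(x,h)),\qquad\varphi^h=\varphi-\varphi_h.$$

The function $\varphi^h$ vanishes on $[0,h]$, and only finitely many eigenvalues exceed $h$. Let $\phi$ equal the tangent line of $\varphi^h$ near each of these eigenvalues, and zero near the rest of the spectrum. Then $\phi$ is analytic in a neighborhood of the spectrum. The usual resolvent expansion (Gilliam *et al.* (2009)) applies to it, along a contour with several components.

On the spectrum of $\Sigma$, the functions $\phi$ and $\varphi^h$ have the same values and divided differences. The spectrum of $\widehat\Sigma$ lies within $\|\widehat\Pi\|$ of that of $\Sigma$, so $\|(\varphi^h-\phi)(\widehat\Sigma)\|=o(\|\widehat\Pi\|)$. By (2.5), jointly for finitely many $h$,

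$$\sqrt n\big(\varphi^h(\widehat\Sigma)-\varphi^h(\Sigma)\big)\xrightarrow{d}\mathcal H_h=\dot\varphi^h_\Sigma\mathcal G.\tag{5.7}$$

Suppose now that Assumption 2.1 and (1.5) hold. By the mean value theorem there is $m<\infty$ with $\varphi_h\in m\mathcal F_h$ for all small $h$. Theorem 5.1 gives

$$\sup_n\sqrt n\,\mathbb E\|\varphi_h(\widehat\Sigma)-\varphi_h(\Sigma)\|\le Cm\sqrt{T_h}\to0,\quad\text{as }h\downarrow0.\tag{5.8}$$

By (5.7), (5.8) and Fatou's lemma,

$$\mathbb E\|\mathcal H_h-\mathcal H_{h'}\|\le Cm\big(\sqrt{T_h}+\sqrt{T_{h'}}\big).$$

Thus $\mathcal H_h$ converges in mean to a centered Gaussian element of the separable space of compact operators. Its entries are those of $\dot\varphi_\Sigma\mathcal G$, because $\varphi^h[\lambda_j,\lambda_k]=\varphi[\lambda_j,\lambda_k]$ for small $h$. The approximation theorem of Billingsley (1999, Theorem 3.2) turns (5.7) and (5.8) into

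$$\sqrt n\big(\varphi(\widehat\Sigma)-\varphi(\Sigma)\big)\xrightarrow{d}\dot\varphi_\Sigma\mathcal G,\quad\text{as }n\to\infty,\text{ in }\mathcal L.\tag{5.9}$$

For the converse, let $P$ be the full eigenprojection of an eigenvalue $\lambda>h$. There is $m'<\infty$ such that $|\varphi_h(x)-\varphi_h(\lambda)|\le m'(x-\lambda)^2$ for all $x\ge0$. Hence

$$\|P(\varphi_h(\widehat\Sigma)-\varphi_h(\Sigma))P\|\le m'\|(\widehat\Sigma-\lambda I)P\|^2\le m'\|\widehat\Pi\|^2.$$

Whether or not (1.5) holds, (5.7) therefore entails

$$\sqrt n\,P\big(\varphi(\widehat\Sigma)-\varphi(\Sigma)\big)P\xrightarrow{d}\varphi'(\lambda)P\mathcal GP.\tag{5.10}$$

If (1.5) fails, choose a strictly decreasing sequence $0<x_i\le2^{-i}$ with $\sqrt{x_i}\,|\varphi'(x_i)|\ge2^i$. Let $X$ be Gaussian, where $\Sigma$ has the eigenvalue $x_i$ with multiplicity $N_i=\lceil2^{-i}/x_i\rceil$. The trace is finite, since $2^{-i}\le N_ix_i\le2^{1-i}$.

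For $\lambda=x_i$, a column of $P\mathcal GP$ consists of $N_i$ independent centered normal variables with variances at least $x_i^2$. With probability at least $\frac12$, the norm of the limit in (5.10) thus exceeds

$$\tfrac12|\varphi'(x_i)|\,x_i\sqrt{N_i}\ge2^{i/2-1}.$$

As $i$ is arbitrary, $\sqrt n\|\varphi(\widehat\Sigma)-\varphi(\Sigma)\|$ is not bounded in probability. This completes the proof of the following characterization.

**Theorem 5.2.** Let $\mathbb H$ be infinite dimensional, and let $\varphi$ be continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. The following statements are equivalent.

(i) $\varphi'(x)=\mathcal O(x^{-1/2})$, as $x\downarrow0$.

(ii) The convergence (5.9) holds for every $X$ satisfying Assumption 2.1.

(iii) $\|\varphi(\widehat\Sigma)-\varphi(\Sigma)\|=\mathcal O_p(n^{-1/2})$ for every Gaussian $X$.

**Remark 5.1.** The square root lies on the boundary of condition (i). For it, the operator norm cannot in general be replaced by the Hilbert-Schmidt norm. In the Gaussian case the limit has independent entries above the diagonal, with variances $\lambda_j\lambda_k/(\sqrt{\lambda_j}+\sqrt{\lambda_k})^2\ge\lambda_k/4$ for $j<k$. It is not Hilbert-Schmidt if $\sum_kk\lambda_k=\infty$, as happens for Brownian motion.

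**Remark 5.2.** Assumption 2.1 in (ii) cannot be replaced by a moment condition on $\|X\|$, or even by boundedness. Let $X=\pm p_k$, each with probability $2^{-k-1}$, and let $\varphi(x)=\sqrt x$. Relation (5.10) requires only (2.5), and holds jointly for finitely many eigenvalues. The diagonal entries have the limits

$$\tfrac12\Big(Z_k-2^{-k/2}\sum_l2^{-l/2}Z_l\Big),$$

where the $Z_k$ are iid $N(0,1)$. This sequence is almost surely unbounded, so the rate $n^{-1/2}$ fails.
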